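# Fair Classification in $\widetilde O(n^{1/4})$ Rounds of Cost-sensitive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Agarwal et al. (2018) reduce fair classification on $n$ examples to a sequence of $\widetilde O(n^2)$ cost-sensitive classification problems. We obtain the same error and fairness guarantees, for the same class of constraints, in $\widetilde O(n^{1/4})$ iterations. Each iteration solves $\lceil n^{1/4}\rceil$ cost-sensitive problems in parallel, so the total number is $\widetilde O(n^{1/2})$. We prove that both exponents are optimal among black-box reductions whose number of calls is polynomial in $n$ and polylogarithmic in the number of constraints. With $P$ calls per iteration, the optimal number of iterations is $\widetilde\Theta(n^{1/4}+n^{1/2}/P)$.

## 1 Introduction

A fairness requirement can be imposed on an existing learning method by retraining it with modified costs and mixing the resulting classifiers. Agarwal et al. (2018) showed that this works for all constraints that are linear in conditional moments, including demographic parity and equalized odds. Their main theorem (Theorem 3) gives excess error $\widetilde O(n^{-1/2})$ and violations on the order of the sampling error. It uses $\widetilde O(n^2)$ training runs, each of which waits for the previous one. We ask how long this chain of dependent runs has to be.

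Two lines of work bear on this question. The first improves the sequential optimizer. Keeping the Lagrange multipliers bounded lowers the count to about $n$ (e.g., Bechavod et al., 2019). Cutting-plane methods need nearly linearly many calls in the number of constraints $|\mathcal K|$ (Lee et al., 2015; see Narasimhan et al., 2022, for the ellipsoid method in constrained classification). They remain preferable when there are few constraints. Recently, Bullins et al. (2026), Martínez-Rubio and Guzmán (2026), and Loginov et al. (2026) showed how to minimize Euclidean-Lipschitz convex functions over the $\ell_1$ ball to accuracy $\nu$ with $\widetilde O(1/\nu)$ queries. Applied to the normalization in Section 3.1, the Steiner-point argument of the last two papers gives $\widetilde O(n^{1/2})$ sequential calls. We take this as the bound to beat.

The second line of work uses parallel queries to estimate derivatives of a smoothed objective (Duchi et al., 2012; Bubeck et al., 2019; Carmon et al., 2023). These methods rely on averaging and use at least order $\nu^{-2}$ queries, which is order $n$ here. Smoothing could also be combined with the accelerated and higher-order methods of Loginov et al. (2026). Their rates suggest iteration exponents that decrease from $1/3$ toward $1/4$ as the order grows. However, estimating even one gradient to accuracy $n^{-1/2}$ by averaging takes order $n$ calls.

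Our reduction estimates no derivatives. It reaches the exponent $1/4$ with no more calls than the best sequential method, up to logarithms. We also show that no reduction of this kind is faster. The table omits logarithmic factors.

| Method | Iterations | Total calls |
|---|---|---|
| Agarwal et al. (2018) | $n^2$ | $n^2$ |
| Cutting planes | $\lvert\mathcal K\rvert$ | $\lvert\mathcal K\rvert$ |
| Sequential Steiner-point methods | $n^{1/2}$ | $n^{1/2}$ |
| **Theorem 2** | $n^{1/4}$ | $n^{1/2}$ |
| **Lower bound (Corollary 1)** | $n^{1/4}$ | $n^{1/2}$ |

Several of our ingredients are known. The stability of Steiner points on nested sets is due to Bubeck et al. (2020). Martínez-Rubio and Guzmán (2026) and Loginov et al. (2026) use it for optimization and compute the points by sampling, and the latter also reject steps on which the point moves too far. Perturbed best responses come from Kalai and Vempala (2005) and Abernethy et al. (2014), and were used for fairness by Kearns et al. (2018). Carmon et al. (2023) reuse Gaussian queries at nearby points.

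The new step is to treat the Steiner point as an online learner *within* each batch. This certifies a long dual step from only $n^{1/4}$ responses. It is related to the observation of Bullins et al. (2026) that the convex hull of a sample can approach the mean faster than the sample average does. Our lower bound hides a chain behind decoys, in the spirit of Nemirovski (1994) and Bubeck et al. (2019). It needs a different construction because the oracle accepts arbitrary costs on individual examples. Tradeoffs between rounds and calls have also been studied for boosting with a weak learner (Karbasi and Larsen, 2023; Lyu et al., 2024).

Section 2 fixes the setting, Section 3 presents the reduction and its guarantees, and Section 4 gives the lower bounds. Proofs appear in the appendices.

## 2 Problem Formulation

We use the setting of Agarwal et al. (2018). An example $(X,A,Y)$ has features $X$, a protected attribute $A\in\mathcal A$, and a label $Y\in\{0,1\}$. Classifiers $h\in\mathcal H$ map features to $\{0,1\}$.

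### 2.1 Fairness Definitions

The constraints have the form $\boldsymbol\gamma(h):=\mathbf M\boldsymbol\mu(h)\le\mathbf c$. The rows of $\mathbf M$ are indexed by $k\in\mathcal K$, and
$$\mu_j(h)=\mathbb E\bigl[g_j(X,A,Y,h(X))\mid\mathcal E_j\bigr],\qquad j\in\mathcal J .$$
Each $g_j$ takes values in $[0,1]$, and each event $\mathcal E_j$ is determined by $(X,A,Y)$.

**Example 1 (DP).** The *disparity* of $h$ on a group $G\subseteq\mathcal A$ is $\mathbb E[h(X)\mid A\in G]-\mathbb E[h(X)]$. Demographic parity for a family of groups bounds every disparity by some $c\ge0$ in absolute value, using two constraints per group. In *ordinary* demographic parity the groups are the singletons of $\mathcal A$. In general they may overlap.

**Example 2 (EO).** Equalized odds bounds $|\mathbb E[h(X)\mid A=a,Y=y]-\mathbb E[h(X)\mid Y=y]|$ for all $a$ and $y$.

### 2.2 Fair Classification

Let $\mathrm{err}(h)=\mathbb P[h(X)\ne Y]$. A randomized classifier is a distribution $Q$ over $\mathcal H$, and functions of $h$ extend to $Q$ by averaging. We compete with a minimizer $Q^\star$ of $\mathrm{err}(Q)$ subject to $\boldsymbol\gamma(Q)\le\mathbf c$, which we assume exists.

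We observe $n$ i.i.d. examples, of which $n_j$ fall in $\mathcal E_j$. Hats denote empirical quantities. For tolerances $\varepsilon_k\ge0$, the empirical problem is
$$\min_Q\ \widehat{\mathrm{err}}(Q)\quad\text{subject to}\quad\widehat\gamma_k(Q)\le\widehat c_k:=c_k+\varepsilon_k\ \text{ for all }k.\tag{1}$$
We discard zero rows of $\mathbf M$. We also discard rows that involve an event with $n_j=0$, since the guarantees for them are vacuous.

The worst-case Rademacher complexity of $\mathcal H$ is
$$R_m(\mathcal H)=\sup_{x_1,\dots,x_m}\mathbb E\sup_{h\in\mathcal H}\Bigl|\frac1m\sum_{i=1}^m\sigma_ih(x_i)\Bigr|,$$
where the $\sigma_i$ are independent uniform signs.

**Assumption 1.** There is a known $C\ge1$ such that $R_m(\mathcal H)\le C/\sqrt m$ for all $m$.

A class of VC dimension at most $d$, with $d\geq1$, satisfies this with $C=O(\sqrt d)$ (see Boucheron et al., 2005). Agarwal et al. allow a bound $Cm^{-\alpha}$ with $\alpha\le1/2$. For $\alpha>0$ this covers no further classes, because shattering $d$ points forces $R_d(\mathcal H)\ge1/2$ and so the VC dimension is finite. We therefore compare with their theorem at its most accurate setting, $\alpha=1/2$.

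## 3 Parallel Reductions Approach

### 3.1 Cost-sensitive Classification

Write $\mathbf h=n^{-1/2}(h(X_1),\dots,h(X_n))$, so that $\|\mathbf h\|\le1$. Unmarked norms are Euclidean. Given $\mathbf y\in\mathbb R^n$, the *cost-sensitive oracle* returns some $h\in\mathcal H$ minimizing $\langle\mathbf y,\mathbf h\rangle$. This corresponds to charging $y_i$ for predicting $1$ on $X_i$ and nothing for predicting $0$.

An *iteration* is a batch of calls whose costs are all fixed before any of them is answered. We count iterations and calls. The computation between batches takes polynomial time in the real-arithmetic model, and we do not parallelize it.

Fix a target error $\theta$ and define
$$s_k=\sum_j|M_{k,j}|\sqrt{n/n_j},\qquad\phi_0(h)=\widehat{\mathrm{err}}(h)-\theta,\qquad\phi_k(h)=\frac{\widehat\gamma_k(h)-\widehat c_k}{s_k}.$$
Let $\mathcal K_0=\mathcal K\cup\{0\}$. We call $\theta$ *attainable* if some $Q$ has $\phi_k(Q)\le0$ for all $k\in\mathcal K_0$.

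The moment $\widehat\mu_j(h)$ is affine in $\mathbf h$. Its coefficient vector has at most $n_j$ nonzero entries, each of magnitude at most $\sqrt n/n_j$, so its norm is at most $\sqrt{n/n_j}$. The same holds for $\widehat{\mathrm{err}}$ with $n$ in place of $n_j$. Hence
$$\phi_k(h)=\langle\mathbf a_k,\mathbf h\rangle-b_k\quad\text{with}\quad\|\mathbf a_k\|\le1\qquad\text{for all }k\in\mathcal K_0 .$$
We may assume that $|b_k|\le1$. If $b_k<-1$, then $\theta$ is not attainable and we report failure. If $b_k>1$, we lower it to $1$, which increases $\phi_k$ but keeps it nonpositive everywhere.

### 3.2 Reduction

For $\boldsymbol\lambda\in\mathbb R_+^{\mathcal K_0}$, define
$$L(h,\boldsymbol\lambda)=\sum_k\lambda_k\phi_k(h),\qquad\mathbf a(\boldsymbol\lambda)=\sum_k\lambda_k\mathbf a_k,\qquad\mathbf u(\boldsymbol\lambda)=\sum_k\lambda_k(\mathbf a_k,b_k)\in\mathbb R^{n+1}.$$
Let $\Lambda$ be the probability simplex on $\mathcal K_0$. Given an accuracy $\nu\in(0,1]$ and a finite pool $S\subseteq\mathcal H$, let
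$$\Lambda(S)=\{\boldsymbol\lambda\in\Lambda:\ L(h,\boldsymbol\lambda)\ge\nu\text{ for all }h\in S\}.$$
These multipliers certify that the pool is still inadequate. If $\Lambda(S)$ is empty, the minimax theorem gives a distribution $Q$ on $S$ with $\max_k\phi_k(Q)<\nu$, and a linear program finds it.

The algorithm also takes a horizon $T$, a batch size $P$, and a confidence parameter $\beta\in(0,1)$. It sets
$$N=TP,\qquad\Gamma=2+12\sqrt{\ln(2N)\ln(2|\mathcal K_0|)},\qquad r=\frac1{\sqrt{8\ln(6/\nu)}},\qquad\eta=\frac{rT}{2\Gamma},$$
and uses two subroutines.

**$\mathrm{Best}(\boldsymbol\kappa,\mathbf z)$: a perturbed best response.** This returns a minimizer of $L(h,\boldsymbol\kappa)+\langle\mathbf z,\mathbf h\rangle$. It is one oracle call with costs $\mathbf a(\boldsymbol\kappa)+\mathbf z$.

**$\mathrm{Center}(S)$: an approximate Steiner point.** This draws $m_0=\lceil2N^2(1+\sqrt{2\ln((N+1)/\beta)})^2\rceil$ fresh standard Gaussian vectors $\boldsymbol\xi\in\mathbb R^{n+1}$. For each, it maximizes $\langle\boldsymbol\xi,\mathbf u(\boldsymbol\lambda)\rangle$ over $\boldsymbol\lambda\in\Lambda(S)$. It returns the average of the maximizers, which lies in $\Lambda(S)$. It makes no oracle calls.

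> **Algorithm 1** Parallel reduction for fair classification
>
> Set $S\gets\emptyset$, $\boldsymbol\kappa\gets\mathbf 0$, and $\boldsymbol\lambda_0\gets\mathrm{Center}(S)$.
>
> For $t=1,\dots,T$, with $i_0=(t-1)P$ and $I_t=\{i_0+1,\dots,i_0+P\}$:
>
> 1. In parallel for $i\in I_t$, draw $\mathbf Z_i\sim\mathcal N(\mathbf 0,\mathbf I_n)$ and set $h_i\gets\mathrm{Best}(\boldsymbol\kappa+\eta\boldsymbol\lambda_{i_0},\mathbf Z_i)$.
> 2. For $i\in I_t$ in increasing order, add $h_i$ to $S$. If $\Lambda(S)=\emptyset$, return the distribution on $S$ that minimizes $\max_k\phi_k$. Otherwise set $\boldsymbol\lambda_i\gets\mathrm{Center}(S)$.
> 3. Set $\bar{\boldsymbol\lambda}\gets\frac1P\sum_{i\in I_t}\boldsymbol\lambda_{i-1}$.
> 4. If $\eta\|\mathbf a(\bar{\boldsymbol\lambda})-\mathbf a(\boldsymbol\lambda_{i_0})\|\le r$, *accept* the iteration and set $\boldsymbol\kappa\gets\boldsymbol\kappa+\eta\bar{\boldsymbol\lambda}$.
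>
> Report failure.

**Theorem 1.** *Any distribution $Q$ returned by Algorithm 1 satisfies $\widehat{\mathrm{err}}(Q)\le\theta+\nu$ and $\widehat\gamma_k(Q)\le\widehat c_k+\nu s_k$ for all $k$. Suppose that Assumption 1 holds, $\theta$ is attainable, and*
$$T\ \ge\ 6\sqrt{\frac{C\,\Gamma}{r\nu}}+\frac{64\Gamma+136\ln(1/\beta)}{P\nu}.\tag{2}$$
*Then the algorithm reports failure with probability at most $2\beta$.*

The proof is in Appendix A. Since $\Gamma$ depends only logarithmically on $T$, the least $T$ satisfying (2) is $\widetilde O(\sqrt{C/\nu}+1/(P\nu))$.

The argument uses the short path of the centers twice. First, a response that contradicts the current center forces it to move, so such contradictions have total size $\widetilde O(1)$ over the whole run. Once $TP\gg1/\nu$, the average $\bar{\boldsymbol\lambda}$ is therefore typically a good certificate against *unseen* perturbed responses as well. Second, the center moves only $\widetilde O(1/T)$ in a typical iteration. A step of length $\eta\approx T$ then lands close enough to the queried point for the Gaussian noise to mask the difference.

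On average, each accepted step raises a smoothed dual value by about $T\nu$. Assumption 1 limits the total rise to $2C$, which gives $T^2\nu\lesssim C$. Thus the Rademacher complexity controls the speed of optimization as well as generalization.

### 3.3 Error Analysis

The full reduction finds $\theta$ by bisection. It first runs Algorithm 1 with $\theta=1$, and outputs an arbitrary classifier if that run fails. Otherwise it starts from the interval $[0,1]$ and makes $\lceil\log_2(1/\nu)\rceil$ further runs, each at the current midpoint. The midpoint becomes the upper endpoint after a success and the lower endpoint after a failure. The output $\widehat Q$ is the last distribution returned.

Given $\delta\in(0,1)$, we set
$$C'=2C+2+\sqrt{\ln(4/\delta)/2},\qquad\nu=\frac{C'}{\sqrt n},\qquad\varepsilon_k=\nu s_k,\qquad\beta=\frac{\delta}{4(1+\lceil\log_2(1/\nu)\rceil)},$$
and use the least $T$ satisfying (2). These are the tolerances $\varepsilon_k$ of Agarwal et al. We assume $n\ge C'^2$, since otherwise every classifier satisfies the bounds below.

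**Theorem 2.** *Let Assumption 1 hold and let $P\ge1$. The reduction terminates after*
$$\widetilde O\bigl(n^{1/4}+n^{1/2}/P\bigr)$$
*iterations of $P$ calls each, where $\widetilde O$ hides only absolute constants and powers of $\ln n$, $\ln P$, $\ln|\mathcal K_0|$ and $\ln(1/\delta)$. With probability at least $1-(|\mathcal J|+1)\delta$,*
$$\mathrm{err}(\widehat Q)\le\mathrm{err}(Q^\star)+\frac{4C'}{\sqrt n},\qquad\gamma_k(\widehat Q)\le c_k+3C'\sum_{j\in\mathcal J}\frac{|M_{k,j}|}{\sqrt{n_j}}\quad\text{for all }k.$$
*In particular, $P=\lceil n^{1/4}\rceil$ gives $\widetilde O(n^{1/4})$ iterations and $\widetilde O(n^{1/2})$ calls in total.*

We prove this in Appendix B. The theorem needs neither strict feasibility nor a lower bound on the event probabilities.

**Example 3 (DP).** If $n_G$ examples belong to group $G$, the disparity of $\widehat Q$ on $G$ is at most $c+6C'/\sqrt{n_G}$ in absolute value. The number of groups enters the iteration count only logarithmically, however they overlap.

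**Example 4 (EO).** If $n_{(a,y)}$ examples have $A=a$ and $Y=y$, the two constraints for $(a,y)$ are violated by at most $6C'/\sqrt{n_{(a,y)}}$.

## 4 Lower Bounds

A *$(T,N)$-reduction* is a randomized procedure that accesses $\mathcal H$ only through the oracle, using at most $N\ge1$ calls in at most $T\ge1$ iterations. It outputs a distribution over the classifiers it has received and the two constant classifiers. It may know the true distribution, place arbitrary real costs on any points of the domain, inspect the returned classifiers completely, and use unlimited computation.

We say that its output *$\varepsilon$-solves* an instance if $\mathrm{err}(\widehat Q)\le\mathrm{err}(Q^\star)+1/12$ and $\gamma_k(\widehat Q)<c_k+\varepsilon$ for all $k$.

**Theorem 3.** *Let $q\ge3$ be prime, let $D\ge2$, and suppose that $K:=(q^D-1)/(q-1)\ge400(2T+1)^2N$. For every $(T,N)$-reduction there are two instances of demographic parity, each with $K$ overlapping groups of probability $1/q$ and with $C=O(\sqrt D)$, such that:*

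*(a) the first is $\frac1{12(T+1)^2}$-solved with probability at most $1/4$;*

*(b) the second is never $\frac1{12N}$-solved.*

**Corollary 1.** *Suppose that a reduction of this kind attains the error and fairness bounds of Theorem 2 up to logarithmic factors, using a number of calls polynomial in $n$, $C$, $\ln|\mathcal K|$ and $\ln(1/\delta)$. In the worst case it needs $\widetilde\Omega(n^{1/4})$ iterations and $\widetilde\Omega(n^{1/2})$ calls, even when $|\mathcal K|=n^{O(1)}$ and $C=O(\sqrt{\ln n})$. For any fixed $\tau\in(0,1)$, it needs $\widetilde\Omega(n^{(1-\tau)/4})$ iterations and $\widetilde\Omega(n^{(1-\tau)/2})$ calls even when $C$ is a sufficiently large constant.*

A reduction with batch size $P$ makes at most $TP$ calls, so the entire tradeoff in Theorem 2 is tight. For ordinary demographic parity we prove a weaker bound that is still polynomial.

**Theorem 4.** *For every $(T,N)$-reduction there is an instance of ordinary demographic parity, with $O(T^3\ln(2TN))$ equally likely attribute values and $C=O(\sqrt{\ln(2TN)})$, that is $\frac1{144(T+1)^{3/2}}$-solved with probability at most $1/4$.*

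On these instances Theorem 2 promises violation $\widetilde O(\sqrt{T^3/n})$. Hence $\widetilde\Omega(n^{1/6})$ iterations are necessary with any polynomial number of calls. Appendix C proves the results of this section.

## 5 Conclusion

The guarantees of the reductions approach can be reached in $\widetilde O(n^{1/4})$ iterations and $\widetilde O(n^{1/2})$ calls at the same time, and neither exponent can be improved for general moment constraints. For ordinary demographic parity, the optimal iteration exponent lies between $1/6$ and $1/4$, and we have not determined it. We also leave open the exact dependence on $C$ when it grows polynomially with $n$. Finally, our centers require many linear programs, so a cheaper stable center would be needed in practice.

## A Proof of Theorem 1

The first statement follows from the minimax argument in Section 3.2. It remains to bound the probability of failure.

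For $\boldsymbol\lambda,\boldsymbol\lambda'\in\Lambda$ we have $\|\mathbf u(\boldsymbol\lambda)\|\le\sqrt2$ and $L(h,\boldsymbol\lambda)=\langle\mathbf u(\boldsymbol\lambda),(\mathbf h,-1)\rangle$. Therefore
$$|L(h,\boldsymbol\lambda)|\le2,\qquad|L(h,\boldsymbol\lambda)-L(h,\boldsymbol\lambda')|\le\sqrt2\,\|\mathbf u(\boldsymbol\lambda)-\mathbf u(\boldsymbol\lambda')\|.\tag{3}$$
Define the *shortfall* $\psi(h,\boldsymbol\lambda)=\max\{\nu-L(h,\boldsymbol\lambda),0\}$. It is convex in $\boldsymbol\lambda$ and lies in $[0,3]$. Throughout, $\mathbf Z$ is a standard Gaussian vector in $\mathbb R^n$ that is independent of the run.

The first lemma adapts the movement bound of Bubeck et al. (2020). Its proof follows Lemma 3.1 of Loginov et al. (2026).

**Lemma 1 (Movement of the centers).** *With probability at least $1-\beta$, the centers computed during the run satisfy $\sum_{i\ge1}\|\mathbf u(\boldsymbol\lambda_i)-\mathbf u(\boldsymbol\lambda_{i-1})\|\le\Gamma$.*

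*Proof.* Let $U_i=\mathbf u(\Lambda(\{h_1,\dots,h_i\}))$ for each $i$ at which a center is computed. These are nested nonempty polytopes. Let $f_i(\boldsymbol\xi)=\max_{\mathbf x\in U_i}\langle\boldsymbol\xi,\mathbf x\rangle$. For a standard Gaussian $\boldsymbol\xi$, the maximizer is almost surely unique and equals $\nabla f_i(\boldsymbol\xi)$. By Gaussian integration by parts, its mean is $\mathbf p_i=\mathbb E[\boldsymbol\xi f_i(\boldsymbol\xi)]$.

Fix any realization of the sets, and let $\mathbf w_i$ be a unit vector with $\langle\mathbf w_i,\mathbf p_{i-1}-\mathbf p_i\rangle=\|\mathbf p_{i-1}-\mathbf p_i\|$. The differences $f_{i-1}-f_i$ are nonnegative. They telescope to at most $2\max_k|\langle\boldsymbol\xi,(\mathbf a_k,b_k)\rangle|$. Thus
$$\sum_i\|\mathbf p_{i-1}-\mathbf p_i\|=\mathbb E\sum_i\langle\mathbf w_i,\boldsymbol\xi\rangle(f_{i-1}-f_i)(\boldsymbol\xi)\le2\,\mathbb E\Bigl[\max_i|\langle\mathbf w_i,\boldsymbol\xi\rangle|\cdot\max_k|\langle\boldsymbol\xi,(\mathbf a_k,b_k)\rangle|\Bigr].$$
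A centered Gaussian $g$ of variance at most one has $\mathbb Ee^{g^2/4}\le\sqrt2$. By Jensen's inequality, any $m$ such variables satisfy $\mathbb E\max g^2\le4\ln(2m)$. Cauchy–Schwarz now bounds the last display by $8\sqrt2\sqrt{\ln(2N)\ln(2|\mathcal K_0|)}\le\Gamma-2$.

Given $U_i$ and the earlier history, $\mathbf u(\boldsymbol\lambda_i)$ is an average of $m_0$ independent vectors with mean $\mathbf p_i$ and norm at most $\sqrt2$. Its expected distance from $\mathbf p_i$ is at most $\sqrt{2/m_0}$. By McDiarmid's inequality, with probability at least $1-\beta/(N+1)$ the distance is at most
$$\sqrt{2/m_0}\,\Bigl(1+\sqrt{2\ln((N+1)/\beta)}\Bigr)\le1/N.$$
A union bound over the at most $N+1$ centers and the triangle inequality finish the proof. ∎

**Lemma 2 (Change of measure).** *If $\|\mathbf y'-\mathbf y\|\le r$ and $F:\mathbb R^n\to[0,3]$ is measurable, then $\mathbb EF(\mathbf y'+\mathbf Z)\le e\,\mathbb EF(\mathbf y+\mathbf Z)+\nu/2$.*

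*Proof.* Let $\mathbf d=\mathbf y'-\mathbf y$. At the point $\mathbf y'+\mathbf z$, the density of $\mathbf y'+\mathbf Z$ divided by that of $\mathbf y+\mathbf Z$ equals $\exp(\langle\mathbf d,\mathbf z\rangle+\|\mathbf d\|^2/2)$. Since $r\le1$, this is at most $e$ unless $\langle\mathbf d,\mathbf z\rangle>1/2$. That event has probability at most $e^{-1/(8r^2)}=\nu/6$, so it contributes at most $\nu/2$. ∎

We measure progress by the smoothed dual value
$$\Phi(\boldsymbol\kappa)=\mathbb E\min_{h\in\mathcal H}\bigl[L(h,\boldsymbol\kappa)+\langle\mathbf Z,\mathbf h\rangle\bigr].$$

**Lemma 3 (Range of the dual value).** *Under Assumption 1, $\Phi(\mathbf 0)\ge-2C$. If $\theta$ is attainable, then $\Phi(\boldsymbol\kappa)\le0$ for all $\boldsymbol\kappa\ge\mathbf 0$.*

*Proof.* Write the coordinates of $\mathbf Z$ as $Z_i=\sigma_i\int_0^\infty\mathbf 1\{|Z_i|>x\}\,dx$, where the signs are independent of the magnitudes. Let $m_x$ be the number of indices with $|Z_i|>x$, so that $\mathbb Em_x\le ne^{-x^2/2}$. We condition on the magnitudes and apply Assumption 1 to these $m_x$ points, for each $x$. This gives
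$$-\Phi(\mathbf 0)\le\frac1{\sqrt n}\int_0^\infty C\,\mathbb E\sqrt{m_x}\,dx\le C\int_0^\infty e^{-x^2/4}dx=C\sqrt\pi\le2C.$$
If $Q$ attains $\theta$, we bound the minimum over $h$ by the average under $Q$. The noise term has mean zero, so $\Phi(\boldsymbol\kappa)\le L(Q,\boldsymbol\kappa)\le0$. ∎

*Proof of Theorem 1.* Let $\boldsymbol\kappa_t$ be the value of $\boldsymbol\kappa$ at the start of iteration $t$. Let $\mathcal F_i$ be generated by $\mathbf Z_1,\dots,\mathbf Z_i$ and the randomness used for $\boldsymbol\lambda_0,\dots,\boldsymbol\lambda_i$. Under Gaussian costs the optimal labeling of the sample is almost surely unique, so the oracle's tie-breaking plays no role.

For $i\in I_t$, the vectors $\boldsymbol\kappa_t$, $\boldsymbol\lambda_{i_0}$ and $\boldsymbol\lambda_{i-1}$ are $\mathcal F_{i-1}$-measurable, and $\mathbf Z_i$ is independent of $\mathcal F_{i-1}$. Hence $\psi_i:=\psi(h_i,\boldsymbol\lambda_{i-1})$ has conditional mean
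$$\bar\psi_i=\mathbb E_{\mathbf Z}\,\psi\bigl(\mathrm{Best}(\boldsymbol\kappa_t+\eta\boldsymbol\lambda_{i_0},\mathbf Z),\boldsymbol\lambda_{i-1}\bigr).$$
Set $\psi_i=\bar\psi_i=0$ once the algorithm has returned. Since $e^{-x}\le1-x/2$ on $[0,1]$, the process $\exp\sum_{i'\le i}(\bar\psi_{i'}/6-\psi_{i'}/3)$ is a supermartingale. By Markov's inequality, with probability at least $1-\beta$,
$$\sum_{i=1}^N\bar\psi_i\le2\sum_{i=1}^N\psi_i+6\ln(1/\beta).\tag{4}$$
Suppose that (4) and the conclusion of Lemma 1 both hold, and that the algorithm reports failure. We derive a contradiction.

*The total shortfall is small.* The center $\boldsymbol\lambda_i$ satisfies $L(h_i,\boldsymbol\lambda_i)\ge\nu$. By (3), $\psi_i\le\sqrt2\|\mathbf u(\boldsymbol\lambda_i)-\mathbf u(\boldsymbol\lambda_{i-1})\|$. Therefore
$$e\sum_{i=1}^N\bar\psi_i\le e\bigl(2\sqrt2\,\Gamma+6\ln(1/\beta)\bigr)\le8\Gamma+17\ln(1/\beta)\le\frac{TP\nu}8,\tag{5}$$
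where the last step uses (2).

*At least half of the iterations are accepted.* The distance $\|\mathbf a(\bar{\boldsymbol\lambda})-\mathbf a(\boldsymbol\lambda_{i_0})\|$ is at most the movement of $\mathbf u(\boldsymbol\lambda_i)$ during the iteration. A rejected iteration thus uses more than $r/\eta=2\Gamma/T$ of the total movement $\Gamma$. There are at most $T/2$ of them.

*Accepted iterations make progress.* Suppose that iteration $t$ is accepted, so $\boldsymbol\kappa_{t+1}=\boldsymbol\kappa_t+\eta\bar{\boldsymbol\lambda}$. Hold the run fixed and let $h_{\mathbf Z}=\mathrm{Best}(\boldsymbol\kappa_{t+1},\mathbf Z)$. This classifier attains the minimum in $\Phi(\boldsymbol\kappa_{t+1})$ and is a candidate for the minimum in $\Phi(\boldsymbol\kappa_t)$. Hence
$$\Phi(\boldsymbol\kappa_{t+1})-\Phi(\boldsymbol\kappa_t)\ge\eta\,\mathbb E_{\mathbf Z}L(h_{\mathbf Z},\bar{\boldsymbol\lambda})\ge\eta\bigl(\nu-\mathbb E_{\mathbf Z}\psi(h_{\mathbf Z},\bar{\boldsymbol\lambda})\bigr).$$
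Acceptance means that $\mathbf a(\boldsymbol\kappa_{t+1})$ is within distance $r$ of $\mathbf a(\boldsymbol\kappa_t+\eta\boldsymbol\lambda_{i_0})$. We apply Lemma 2, taking $F(\mathbf y)$ to be the shortfall at $\bar{\boldsymbol\lambda}$ of the oracle's answer to $\mathbf y$. Together with the convexity of $\psi$, this gives
$$\mathbb E_{\mathbf Z}\psi(h_{\mathbf Z},\bar{\boldsymbol\lambda})\le\frac\nu2+e\,\mathbb E_{\mathbf Z}\psi\bigl(\mathrm{Best}(\boldsymbol\kappa_t+\eta\boldsymbol\lambda_{i_0},\mathbf Z),\bar{\boldsymbol\lambda}\bigr)\le\frac\nu2+\frac eP\sum_{i\in I_t}\bar\psi_i .$$

Rejected iterations leave $\Phi$ unchanged, and every $\bar\psi_i$ is nonnegative. Summing over the accepted iterations and using Lemma 3 and (5), we obtain
$$2C\ge\Phi(\boldsymbol\kappa_{T+1})-\Phi(\mathbf 0)\ge\eta\Bigl(\frac{T\nu}4-\frac{T\nu}8\Bigr)=\frac{r\nu T^2}{16\Gamma}.$$
By (2), the right-hand side is at least $36C/16>2C$, a contradiction. ∎

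## B Proof of Theorem 2

We use the following result of Agarwal et al. (2018, Lemmas 5 and 6).

**Lemma 4 (Concentration).** *For $\delta'\in(0,1)$, let $\Delta_m=2R_m(\mathcal H)+2/\sqrt m+\sqrt{\ln(2/\delta')/(2m)}$. With probability at least $1-\delta'$, all $Q$ satisfy $|\widehat{\mathrm{err}}(Q)-\mathrm{err}(Q)|\le\Delta_n$. For each $j$, with probability at least $1-\delta'$, all $Q$ satisfy $|\widehat\mu_j(Q)-\mu_j(Q)|\le\Delta_{n_j}$.*

*Proof of Theorem 2.* Since $C\le C'$, we have $\sqrt{C/\nu}\le n^{1/4}$ and $1/\nu\le n^{1/2}$. The iteration bound follows from (2), because the bisection makes $O(\ln n)$ runs.

Take $\delta'=\delta/2$ in Lemma 4, so that $\Delta_m\le C'/\sqrt m$. With probability at least $1-(|\mathcal J|+1)\delta/2$, all $Q$ and $k$ satisfy
$$|\widehat{\mathrm{err}}(Q)-\mathrm{err}(Q)|\le\nu,\qquad|\widehat\gamma_k(Q)-\gamma_k(Q)|\le\varepsilon_k.\tag{6}$$
Then $Q^\star$ is feasible for (1). Let $\theta^\star\le\widehat{\mathrm{err}}(Q^\star)$ be the optimal value of (1). Every $\theta\ge\theta^\star$ is attainable. By Theorem 1 and the choice of $\beta$, with probability at least $1-\delta/2$ no run with $\theta\ge\theta^\star$ fails.

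On these events, the first run succeeds and the lower endpoint never exceeds $\theta^\star$. The final upper endpoint is therefore at most $\theta^\star+\nu$. Theorem 1 gives
$$\widehat{\mathrm{err}}(\widehat Q)\le\widehat{\mathrm{err}}(Q^\star)+2\nu,\qquad\widehat\gamma_k(\widehat Q)\le c_k+2\varepsilon_k .$$
Applying (6) yields $\mathrm{err}(\widehat Q)\le\mathrm{err}(Q^\star)+4\nu$ and $\gamma_k(\widehat Q)\le c_k+3\varepsilon_k$. The total failure probability is at most $(|\mathcal J|+2)\delta/2\le(|\mathcal J|+1)\delta$. ∎

## C Proofs of Theorems 3 and 4 and Corollary 1

Our classifiers will be indexed by the edges of a random directed graph, and a fair mixture will need every edge of a hidden path. We first show that each iteration uncovers at most one new edge from each end of that path.

Let $V$ be a finite set, let $\ell=2T+1$, and suppose that $p_0:=10\ell N/|V|^2\le1$. Draw $v_0,\dots,v_\ell$ independently and uniformly from $V$. The *path edges* are $e_i=(v_{i-1},v_i)$ for $1\le i\le\ell$. Independently, form a set $E_0$ of *decoys* by including each pair in $V^2$ independently with probability $p_0$. Let $E=E_0\cup\{e_1,\dots,e_\ell\}$.

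**Lemma 5 (Hidden path).** *Consider a procedure that is told $v_0$ and $v_\ell$ and makes at most $N$ queries in $T$ batches. A query is a total order on $V^2$, and its answer is the first element of $E$. With probability at least $9/10$, no answer equals $e_{T+1}$.*

*Proof.* Fix the procedure's randomness. Consider an *ideal run*, in which batch $t$ is answered using
$$E_t=E_0\cup\{e_i:\ i\le t\text{ or }i>\ell-t\}$$
in place of $E$. The *prefix* of a query consists of all pairs up to and including the first decoy, or all of $V^2$ if there is none. Let $B_t$ be the union of the prefixes in the first $t$ batches of the ideal run, with $B_0=\emptyset$.

Condition on the path, and reveal whether a pair is a decoy only when a prefix first reaches it. Each query stops no later than its first newly revealed decoy. It therefore reveals at most $1/p_0$ new pairs in expectation, so $\mathbb E|B_T|\le N/p_0$.

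For $t\ge1$, the set $B_t$ is determined by $E_0$, by $v_0,\dots,v_{t-1}$, and by $v_{\ell-t+1},\dots,v_\ell$. Let $t_i=\min\{i-1,\ell-i\}\le T$. Then $e_i$ is uniform on $V^2$ and independent of $B_{t_i}$. Hence
$$\mathbb P[e_i\in B_{t_i}\text{ for some }i]\le\frac{\ell N}{p_0|V|^2}=\frac1{10}.$$

Suppose that this event does not occur. We show by induction that the real and ideal runs agree. If they agree before batch $t$, they ask the same queries in batch $t$. Each real answer lies in the prefix of its query, and hence in $B_t$. Any edge $e_i\in E\setminus E_t$ has $t\le t_i$, so it lies outside $B_t$. The real answer therefore belongs to $E_t$ and equals the ideal answer.

All answers thus lie in $B_T$. Since $t_{T+1}=T$, this set does not contain $e_{T+1}$. ∎

**From graphs to classifiers.** Suppose that the sets $G_v\subseteq\mathcal A$, for $v\in V$, all have the same probability $p\le1/3$. Let $\chi_v$ be the indicator of $G_v$, and let $w=\ell/(2\ell+2)$. Set $X=(A,I)$, where $I$ is independent of $A$ and takes the values $1,2,3,4$ with probabilities $w,w,w/\ell,w/\ell$. Let $Y=1$ exactly when $I$ is even. Define
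$$h_{u,v}(a,1)=\chi_v(a),\quad h_{u,v}(a,2)=1-\chi_u(a),\quad h_{u,v}(a,3)=\chi_{v_0}(a),\quad h_{u,v}(a,4)=1-\chi_{v_\ell}(a),$$
and let $\mathcal H=\{h_{u,v}:(u,v)\in E\}$. Each of these classifiers has error $p$ and mean $1/2$, and
$$\mathbb E[h_{u,v}(X)\mid A=a]-\tfrac12=w\Bigl(\chi_v(a)-\chi_u(a)+\frac{\chi_{v_0}(a)-\chi_{v_\ell}(a)}\ell\Bigr).\tag{7}$$

Averaged over the $\ell$ path edges, (7) telescopes to zero. Demographic parity with $c=0$ is therefore feasible for any family of groups, and $\mathrm{err}(Q^\star)=p$. The constant classifiers have zero disparity and error $1/2\ge p+1/6$. An output with excess error at most $1/12$ must thus put total weight $\omega\ge1/2$ on classifiers received from the oracle.

Let the oracle break ties by a fixed order on $V^2$. Given $v_0$ and $v_\ell$, any choice of costs then induces a total order on $V^2$, and the oracle returns the classifier of the first pair in $E$. Lemma 5 therefore applies to every $(T,N)$-reduction.

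*Proof of Theorem 3.* Let $A$ be uniform on $\mathbb F_q^D$. Let $(G_v)_{v\in V}$ be the $K$ linear hyperplanes, and take these as the protected groups. Each has probability $1/q$, and
$$\mathbb E[\chi_v(A)\mid A\in G_k]=\tfrac1q+\bigl(1-\tfrac1q\bigr)\mathbf 1\{v=k\}.\tag{8}$$
A set shattered by linear hyperplanes is linearly independent, so $\{\chi_v\}$ has VC dimension at most $D$. Splitting any sample according to the four values of $I$ shows that both classes used below satisfy Assumption 1 with $C=O(\sqrt D)$.

(a) Use the random class above with $c=0$. The path repeats a vertex with probability at most $\ell^2/K\le1/400$. Some decoy has an endpoint on the path with probability at most $2(\ell+1)Kp_0\le40\ell^2N/K\le1/10$. By Lemma 5, with probability at least $3/4$ neither event occurs and $e_{T+1}$ is never returned.

In that case, suppose that the output has excess error at most $1/12$. Let $x_i$ be its weight on $e_i$, and set $x_0=\omega/\ell$. By (7) and (8), its disparity on $G_{v_i}$ is $w(1-1/q)(x_i-x_{i+1})$ for $0\le i\le T$. Since $x_{T+1}=0$, these $T+1$ disparities sum to
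$$w\Bigl(1-\frac1q\Bigr)\frac\omega\ell\ge\frac1{6(\ell+1)}=\frac1{12(T+1)}.$$
One of them is at least $1/(12(T+1)^2)$. Averaging over the random graph gives a fixed instance on which the reduction succeeds with probability at most $1/4$.

(b) Keep the distribution and the groups, and set $c=1/K$. Let $\mathcal H=\{h_v:v\in V\}$, where $h_v$ equals $\chi_v(A)$ when $I$ is odd and $1$ when $I$ is even. The classifier $h_v$ has error $1/(2q)$. By (8), its disparity on $G_k$ is $\frac12(1-1/q)\mathbf 1\{v=k\}$, so the uniform mixture is feasible.

An output with excess error at most $1/12$ again puts weight at least $1/2$ on the at most $N$ classifiers received. Some $h_v$ thus has weight at least $1/(2N)$. The disparity on $G_v$ is then at least $1/(6N)\ge c+1/(12N)$. ∎

*Proof of Corollary 1.* Take either $q=3$ or a prime $q\in[n^\tau,2n^\tau]$. Choose $D$ so that $n^b\le K\le n^{b+1}$ for a constant $b$, and let $\delta=1/(4(|\mathcal J|+1))$, where $|\mathcal J|=K+1$. Then $D=O(\ln n)$ in the first case and $D=O(b/\tau)$ in the second.

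Let $T\le N$ be the reduction's worst-case numbers of iterations and calls for these parameters. For large $n$, both are bounded by a polynomial in $n$ whose degree does not depend on $b$. The hypothesis of Theorem 3 therefore holds for a large enough $b$.

By a Chernoff bound, every group contains at least $n/(2q)$ examples, except with probability $Ke^{-n/(8q)}=o(1)$. For large $n$, the assumed guarantee thus $\varepsilon$-solves both instances with probability at least $1/2$, where $\varepsilon=\widetilde O(\sqrt{q/n})$. Theorem 3 forces $12(T+1)^2>1/\varepsilon$ and $12N>1/\varepsilon$. ∎

*Proof of Theorem 4.* Let $m=\lceil128\ell^3\ln(880\ell N)\rceil$, and let $A$ be uniform on $\{1,\dots,m\}\times\{-1,0,1\}$. Take $V=\{-1,1\}^m$ and $G_v=\{(j,v(j)):1\le j\le m\}$, so that $p=1/3$. Use the random class above and impose ordinary demographic parity with $c=0$. By (7), the disparities of $h_{u,v}$ on the attribute values $(1,1),\dots,(m,1)$ form the vector
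$$\mathbf d_{u,v}=\frac w2\Bigl(v-u+\frac{v_0-v_\ell}\ell\Bigr).$$

Let $\zeta=v_0+\dots+v_T$. Each of the following statements fails with probability at most $1/20$:

1. $|\langle\zeta,v_i\rangle-m\mathbf 1\{i\le T\}|\le m/(8\ell)$ for all $i$, and $|\langle\zeta,v\rangle|\le m/(8\ell)$ for every endpoint $v$ of a decoy.
2. $\|\zeta\|^2\le20m(T+1)$.
3. $|E_0|\le200\ell N$.

The last two follow from Markov's inequality. For the first, condition on $E_0$. Each quantity inside the absolute values is a sum of at most $m\ell$ independent signs. By Hoeffding's inequality, it exceeds its bound with probability at most $2e^{-m/(128\ell^3)}\le1/(440\ell N)$. The expected number of these quantities is at most $\ell+1+20\ell N\le22\ell N$, which gives the claim.

With probability at least $3/4$, all three statements hold and $e_{T+1}$ is never returned. Every returned edge $(u,v)$ then has $\langle\zeta,v-u\rangle\ge-m/(4\ell)$, while $\langle\zeta,v_0-v_\ell\rangle\ge3m/4$. Thus $\langle\zeta,\mathbf d_{u,v}\rangle\ge wm/(4\ell)$.

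If the output has excess error at most $1/12$, its disparity vector $\mathbf d$ satisfies
$$\langle\zeta,\mathbf d\rangle\ge\frac{\omega wm}{4\ell}\ge\frac m{32(T+1)}.$$
Since $\|\zeta\|_1\le\sqrt m\,\|\zeta\|\le m\sqrt{20(T+1)}$, it follows that
$$\|\mathbf d\|_\infty\ge\frac1{144(T+1)^{3/2}}.$$

By averaging, there is a fixed graph for which all these events hold with probability at least $3/4$ over the reduction's randomness. This graph satisfies statement 3, so $|\mathcal H|\le201\ell N$. The VC dimension of $\mathcal H$ is at most $\log_2|\mathcal H|$, which gives $C=O(\sqrt{\ln(2TN)})$. ∎
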